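\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Elastic Averaging SGD as a convex combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convergence of synchronous Elastic Averaging SGD
(\textit{EASGD}) on a strongly convex objective. Zhang, Choromanska and LeCun
showed that the mean squared errors of the local variables, of their average
and of the center variable obey a system of three linear inequalities. A short,
self-contained proof of their theorem is given here, under the same assumptions.
The condition on the learning rate says exactly that each local update is a
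convex combination of three points, plus noise, and Jensen's inequality then
gives the result. The proof also lowers one of the two constants of the theorem,
by a factor that tends to four for ill-conditioned objectives. We show that the
lowered constant is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question about parallel stochastic gradient descent (\textit{SGD}) is
how much of the gradient noise is removed by averaging over the workers. In the
\textit{EASGD} method of Zhang, Choromanska and LeCun~\cite{ZCL}, each of $p$
workers runs \textit{SGD} while being pulled toward a center variable, which in
turn follows the average of the workers. Averaging divides the variance of the
noise by $p$. The difficulty is that, for a non-quadratic objective, the average
of the gradients is not the gradient at the average. The theorem of~\cite{ZCL},
stated in its Supplement under ``Strongly convex case'', overcomes this with a
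joint recursion for three mean squared errors.

The original proof, also given in the thesis~\cite[Theorem~3.2.1]{Zhang}, is the
only proof of this recursion that we know. It starts from an inequality quoted
from~\cite{Nesterov}, expands the squared error of a worker and then of the
average, and estimates the cross terms one by one, using sums over all pairs of
workers. Later work treats \textit{EASGD} in continuous time by contraction
theory~\cite{BS}, and bounds gradient norms for non-convex objectives~\cite{WJ};
see also the survey~\cite[Section~4.1.2]{WC}. Closest in spirit to this paper is
the analysis of decentralized gradient descent by contraction mappings
in~\cite{LM}.

In this paper we prove the recursion without estimating any such cross term and
without comparing two workers. The basic idea is to write the gradient step as a
fraction of the longer gradient step that contracts best. This is the familiar
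device of averaged operators~\cite{BC}, and the contraction factor of the longer
step is classical~\cite{Polyak}. Our contribution is to observe that the device
turns the whole update, elastic force included, into a single convex
combination, so that the same estimate serves for one worker and for the
average. We prove the contraction as well, by the argument of~\cite{BAJN}, so
the proof rests on no quoted result.

Section~\ref{sec:setting} lists the assumptions, Section~\ref{sec:update}
rewrites the update, Section~\ref{sec:analysis} states and proves the theorem,
and Section~\ref{sec:conclusion} concludes. The Supplement, which the proof does
not use, shows that the new constant is optimal and records two consequences of
the argument.

\section{Problem setting}
\label{sec:setting}

The assumptions are those of~\cite{ZCL}. Let $F:\R^d\to\R$ be differentiable,
and suppose that for some $0<\mu\le L$,
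\begin{equation}
\mu\|u-v\|^2\le\ip{\nabla F(u)-\nabla F(v)}{u-v}\le L\|u-v\|^2
\qquad\text{for all }u,v\in\R^d.
\label{eq:regularity}
\end{equation}
We place the origin at the minimizer $x^\ast$ of $F$, so that $x^\ast=0$ and
$\nabla F(0)=0$.

At time $t$, worker $i\in\{1,\dots,p\}$ holds a local variable $x^i_t$ and sees
the noisy gradient $\nabla F(x^i_t)-\xi^i_t$. The $\xi^i_t$ are i.i.d., with
$\E\xi^i_t=0$ and $\E\|\xi^i_t\|^2\le\sigma^2$. The master holds the center
variable $\tilde x_t$. The initial values are constants or, more generally,
square-integrable and independent of the noise. We write
$y_t=\frac1p\sum_i x^i_t$ and $\xi_t=\frac1p\sum_i\xi^i_t$ for the spatial
averages. By independence, $\E\|\xi_t\|^2\le\sigma^2/p$.

\section{EASGD update rule}
\label{sec:update}

With learning rate $\eta$ and moving rates\footnote{The algorithm
of~\cite{ZCL} takes $\beta=p\alpha$. The theorem does not need this relation.}
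$\alpha$ and $\beta$, synchronous \textit{EASGD} is the iteration
\begin{align}
x^i_{t+1}&=x^i_t-\eta\big(\nabla F(x^i_t)-\xi^i_t\big)-\alpha(x^i_t-\tilde x_t),
\label{eq:local}\\
\tilde x_{t+1}&=(1-\beta)\tilde x_t+\beta y_t.
\label{eq:center}
\end{align}
Denote
\[
S(x)=x-\frac{2}{\mu+L}\nabla F(x),\qquad
\theta=\frac{\eta(\mu+L)}{2},\qquad
q=\frac{L-\mu}{L+\mu}.
\]
Then $S$ is a gradient map with $S(0)=0$, and Equation~\ref{eq:regularity} reads
\begin{equation}
|\ip{S(u)-S(v)}{u-v}|\le q\|u-v\|^2\qquad\text{for all }u,v.
\label{eq:twosided}
\end{equation}
Since $-\eta\nabla F(x)=\theta(S(x)-x)$, Equation~\ref{eq:local} becomes
\begin{equation}
x^i_{t+1}=(1-\alpha-\theta)\,x^i_t+\theta\,S(x^i_t)+\alpha\,\tilde x_t
+\eta\,\xi^i_t.
\label{eq:convex}
\end{equation}
Note that the three weights $1-\alpha-\theta$, $\theta$ and $\alpha$ sum to one.
For $\alpha\ge0$, they are non-negative exactly when
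$0\le\eta\le\frac{2}{\mu+L}(1-\alpha)$, which is the condition imposed
in~\cite{ZCL}.

\section{Convergence analysis of EASGD in the strongly convex case}
\label{sec:analysis}

In this section we first derive the theorem from Equation~\ref{eq:convex}, and
then prove the one lemma that it uses. The theorem of~\cite{ZCL} is the case
$\gamma=\gamma_2$ below.

\begin{theorem}
\label{thm:main}
Define the errors
\[
a_t=\E\|y_t-x^\ast\|^2,\qquad
b_t=\frac1p\sum_{i=1}^p\E\|x^i_t-x^\ast\|^2,\qquad
c_t=\E\|\tilde x_t-x^\ast\|^2,
\]
and the constants
\[
\gamma_1=\frac{2\eta\mu L}{\mu+L},\qquad
\gamma_2=2\eta L\Big(1-\frac{2\sqrt{\mu L}}{\mu+L}\Big),\qquad
\gamma_\ast=\frac{\eta(L-\mu)^2}{2(\mu+L)}.
\]
Assume $0\le\alpha<1$, $0\le\beta\le1$ and
$0\le\eta\le\frac{2}{\mu+L}(1-\alpha)$. Then for every $\gamma\ge\gamma_\ast$,
and in particular for $\gamma=\gamma_2$, we have entrywise, for all $t\ge0$,
\begin{equation}
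\begin{pmatrix}a_{t+1}\\ b_{t+1}\\ c_{t+1}\end{pmatrix}
\le
\begin{pmatrix}
1-\gamma_1-\gamma-\alpha&\gamma&\alpha\\
0&1-\gamma_1-\alpha&\alpha\\
\beta&0&1-\beta
\end{pmatrix}
\begin{pmatrix}a_t\\ b_t\\ c_t\end{pmatrix}
+
\begin{pmatrix}\eta^2\sigma^2/p\\ \eta^2\sigma^2\\ 0\end{pmatrix}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
By Jensen's inequality for $\|\cdot\|^2$ and the bound $\|S(x)\|\le q\|x\|$ of
Lemma~\ref{lem:contraction} below,
\[
\E\Big\|\frac1p\sum_{i=1}^p S(x^i_t)\Big\|^2
\le\frac1p\sum_{i=1}^p\E\|S(x^i_t)\|^2\le q^2b_t.
\]
The noise in Equation~\ref{eq:convex} is centered and independent of the state
at time $t$, so it only adds its variance to a mean squared norm. The remaining
terms form a convex combination, to which we apply Jensen's inequality.
Averaging over $i$ before this step, or after it, gives respectively
\begin{align*}
a_{t+1}&\le(1-\alpha-\theta)\,a_t+\theta q^2\,b_t+\alpha\,c_t+\eta^2\sigma^2/p,\\
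b_{t+1}&\le(1-\alpha-\theta)\,b_t+\theta q^2\,b_t+\alpha\,c_t+\eta^2\sigma^2.
\end{align*}
Jensen's inequality in Equation~\ref{eq:center} gives
$c_{t+1}\le\beta a_t+(1-\beta)c_t$. Since $\theta q^2=\gamma_\ast$ and
$\theta=\gamma_1+\gamma_\ast$, these are the three rows of
Equation~\ref{eq:main} for $\gamma=\gamma_\ast$.

Finally, $\gamma$ enters Equation~\ref{eq:main} only through the term
$\gamma(b_t-a_t)$, and $a_t\le b_t$ by Jensen's inequality, so $\gamma$ may be
increased. The value $\gamma_2$ is allowed because $(\sqrt L+\sqrt\mu)^2\le4L$:
\[
\gamma_\ast=\frac{\eta(\sqrt L+\sqrt\mu)^2(\sqrt L-\sqrt\mu)^2}{2(\mu+L)}
\le\frac{2\eta L(\sqrt L-\sqrt\mu)^2}{\mu+L}=\gamma_2.\qedhere
\]
\end{proof}

The lemma is known. Its proof below is a geometric wording of the argument of
Berger, Absil, Jungers and Nesterov~\cite[Theorem~4.1]{BAJN}, and needs no
second derivatives.

\begin{lemma}
\label{lem:contraction}
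Let $S=\nabla\phi$ be a gradient map on a Euclidean space that satisfies
$S(0)=0$ and Equation~\ref{eq:twosided} for some $q\ge0$. Then
$\|S(x)\|\le q\|x\|$ for all $x$.
\end{lemma}

\begin{proof}
We may take $\phi(0)=0$ and $x\ne0$. Integrating Equation~\ref{eq:twosided}
along the segment from $v$ to $u$ gives
$|\phi(u)-\phi(v)-\ip{S(v)}{u-v}|\le\frac q2\|u-v\|^2$. We use this with $v=0$
and with $v=x$, and eliminate $\phi(u)$ by the triangle inequality:
\[
|\phi(x)+\ip{S(x)}{u-x}|\le\frac q2\big(\|u\|^2+\|u-x\|^2\big).
\]
Let $u$ range over the sphere with diameter $[0,x]$. The right-hand side then
equals $\frac q2\|x\|^2$, by Pythagoras. The affine function of $u$ inside the
absolute value has gradient $S(x)$, so its maximum and minimum on the sphere
differ by $\|S(x)\|\,\|x\|$. Hence $\|S(x)\|\,\|x\|\le q\|x\|^2$.
\end{proof}

Note that no work of the original proof has been moved into the lemma. For our
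map $S$, its conclusion, once squared, is the inequality
$\ip{\nabla F(x)}{x}\ge\frac{\mu L}{\mu+L}\|x\|^2+\frac1{\mu+L}\|\nabla F(x)\|^2$,
which~\cite{ZCL} takes from~\cite{Nesterov} as its starting point. The saving is
in what comes afterwards. In Equation~\ref{eq:convex} the non-linearity is
confined to one term, of weight $\theta$. The other terms pass exactly to the
average, and for that one term the crude bound $q^2b_t$ is enough.

\section{Conclusion}
\label{sec:conclusion}

The strongly convex theorem for \textit{EASGD} follows from one identity,
Jensen's inequality and the contraction of a gradient step. The identity also
explains the form of the theorem. The bound on the learning rate is the
non-negativity of a weight, and the weight $\theta$ splits into the part
$\gamma_1=\theta(1-q^2)$ that the contraction removes and the part
$\gamma_\ast=\theta q^2$ that it leaves. Like the original theorem, the result
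does not address the momentum variant of the algorithm.

\newpage
\begin{center}
{\Large\bf Elastic Averaging SGD as a convex combination\\[2pt]
(Supplementary Material)}
\end{center}

\section{Additional theoretical results and proofs}

\subsection{Optimality of the constant}

For $\eta>0$ and $\mu<L$, the ratio
$\gamma_\ast/\gamma_2=\frac14(1+\sqrt{\mu/L})^2$ is less than one, and it tends
to $\frac14$ as $L/\mu\to\infty$. The next lemma shows that, with $\gamma_1$
fixed, no smaller constant is valid in all dimensions.

\begin{lemma}
\label{lem:sharp}
Let $0<\mu<L$ and $p\ge2$, and let $\eta,\alpha,\beta$ be as in
Theorem~\ref{thm:main}. There are a function $F$ on $\R^3$ satisfying
Equation~\ref{eq:regularity} and initial values such that, for any noise with
$\E\|\xi^i_t\|^2=\sigma^2$, the first row of Equation~\ref{eq:main} fails at
$t=0$ for every $\gamma<\gamma_\ast$.
\end{lemma}

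\begin{proof}
The idea is to make the three points of the averaged convex combination
coincide. Fix a unit vector $e$ and let $\psi=\arccos q\in(0,\pi/2)$. Let $K$ be
the closed convex cone of vectors at angle at most $\psi/2$ from $e$, and let
$P$ be the projection onto $K$. We use two standard facts~\cite{BC}: the
function $\frac12\operatorname{dist}(x,K)^2$ has gradient $x-Px$, and
$0\le\ip{Pu-Pv}{u-v}\le\|u-v\|^2$. They show that
\[
F(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{2}\operatorname{dist}(x,K)^2
\]
has gradient $Lx-(L-\mu)Px$ and satisfies Equation~\ref{eq:regularity}. Its
minimizer is $0$, and $S(x)=q(2Px-x)$.

Choose unit vectors $w^1,\dots,w^p$ orthogonal to $e$ and equally spaced on the
circle, so that their sum is zero. Set
\[
x^i_0=(\cos\psi)\,e+(\sin\psi)\,w^i,\qquad \tilde x_0=qe.
\]
The midpoint $m^i=\frac12(x^i_0+e)$ lies in $K$. The vector
$x^i_0-m^i=\frac12(x^i_0-e)$ is orthogonal to $m^i$. It makes the angle
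$\frac\pi2+\frac\psi2$ with $e$, so its inner product with every vector of $K$
is non-positive. Thus $Px^i_0=m^i$, and $S(x^i_0)=qe=y_0=\tilde x_0$ for
every~$i$.

Equation~\ref{eq:convex} now gives $y_1=qe+\eta\xi_0$. Hence
$a_1=q^2+\eta^2\sigma^2/p$, while $a_0=c_0=q^2$ and $b_0=1$. Since
$\gamma_1q^2=\gamma_\ast(1-q^2)$, the right-hand side of the first row equals
$a_1+(\gamma-\gamma_\ast)(1-q^2)$, which is less than $a_1$ when
$\gamma<\gamma_\ast$.
\end{proof}

\subsection{Error of the center variable}

Entrywise inequalities are preserved by non-negative matrices. For
$\gamma=\gamma_2$ and $\mu<L$, the upper-left entry in Equation~\ref{eq:main} is
negative at the largest admissible learning rate. For $\gamma=\gamma_\ast$ it is
the weight $1-\alpha-\theta\ge0$, so the recursion can be iterated over the
whole range of $\eta$. The iteration itself is routine; compare the discussion
of the original bound in~\cite[Chapter~3]{Zhang}.

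\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, with $\eta>0$,
\[
\max(a_t,c_t)\le(1-\beta\gamma_1)^{\lfloor t/2\rfloor}\max(b_0,c_0)
+\frac{\eta^2\sigma^2}{\gamma_1}
\bigg(\frac1p+\Big(1-\frac1p\Big)\frac{\gamma_\ast}{\theta+\alpha}\bigg).
\]
\end{corollary}

\begin{proof}
Write Equation~\ref{eq:main} with $\gamma=\gamma_\ast$ as $v_{t+1}\le Mv_t+n$.
Let $A$ be the second term of the claimed bound, and let
$D=\eta^2\sigma^2(1-1/p)/(\theta+\alpha)$. Substitution shows that
$\bar v=(A,A+D,A)^T\ge0$ solves $\bar v=M\bar v+n$. Since $M$ is non-negative,
$v_t-\bar v\le M^t(v_0-\bar v)\le M^tv_0$. The rows of $M$ sum to $1-\gamma_1$,
$1-\gamma_1$ and $1$, so each row of $M^2$ sums to at most $1-\beta\gamma_1$.
Together with $a_0\le b_0$, this gives the claim.
\end{proof}

\subsection{Stability in the round-robin scheme}

The main text of~\cite{ZCL} gives a stability condition for the noiseless
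round-robin scheme when $F(x)=x^2/2$ on $\R$. One step of that scheme replaces a
single pair $(x^i,\tilde x)$ by its image under
\[
T(x,z)=\big(x-\eta\nabla F(x)-\alpha(x-z),\ z+\alpha(x-z)\big).
\]
This is again a gradient step, so Lemma~\ref{lem:contraction} applies to it, for
any $F$ satisfying Equation~\ref{eq:regularity}. The condition of~\cite{ZCL} is
the case $L=1$ of the one below.

\begin{corollary}
If $0\le\eta L\le2$ and $0\le\alpha\le\frac{4-2\eta L}{4-\eta L}$, then
$\|\tilde x_t-x^\ast\|^2+\sum_i\|x^i_t-x^\ast\|^2$ is non-increasing in the
noiseless round-robin scheme.
\end{corollary}

\begin{proof}
The map $T$ vanishes at the origin and is the gradient of
$\frac12\|x\|^2+\frac12\|z\|^2-\eta F(x)-\frac\alpha2\|x-z\|^2$. For two pairs
$u,v$ with $u-v=(h,k)$, Equation~\ref{eq:regularity} gives
\[
\ip{T(u)-T(v)}{u-v}=\|u-v\|^2-Q,\qquad
0\le Q\le\eta L\|h\|^2+\alpha\|h-k\|^2.
\]
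Put $r=2-\eta L\ge0$, so that $\alpha\le\frac{2r}{r+2}$. The identity
\[
\frac{2r}{r+2}\|h-k\|^2=r\|h\|^2+2\|k\|^2-\frac{\|rh+2k\|^2}{r+2}
\]
shows that $Q\le2\|u-v\|^2$. Lemma~\ref{lem:contraction} with $q=1$ then gives
$\|T(u)\|\le\|u\|$, and the other workers do not move.
\end{proof}

\end{document}
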